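# UTGE: Undo-Token Guided Exploration of Unknown Reversible Environments with Two Candidates per Turn

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent agent-training methods sample several candidate actions at each turn and execute one, hoping to spend fewer interactions on revisits. We study how much coverage this can provide when the environment is unknown. We consider finite deterministic environments in which the agent recognizes states and is told which action undoes its last one. We propose Undo-Token Guided Exploration (UTGE), a selection rule that uses no map, resets or lookahead. With two uniformly sampled candidates per turn, UTGE executes all $M$ state–action pairs in $M^{1+o(1)}$ expected interactions, whereas sampling alone can need order $M^2$. For any reversible sampling policy with known action probabilities, the same bound holds with $M$ replaced by the inverse of the smallest stationary state–action probability. The importance ratios can be kept within any fixed factor $1+\varepsilon$. We also treat history-dependent policies whose known action probabilities differ by at most a factor $\kappa$. On environments of bounded degree, $K\ge2$ candidates guarantee almost-linear coverage exactly when $K\ge\kappa$.

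## 1 Introduction

An agent that samples its actions often returns to states it has already seen. Anonymous (2027) measure this for language-model agents on WebShop, where 57.4% of PPO's training interactions are revisits. Their method, DCGPO, samples $K$ candidate turns and executes the one preferred by a distributional critic. With $K=3$, revisits fall to 43.7%. Their theory concerns the evaluation of a fixed policy, so their motivating question remains open: can choosing among a few sampled actions remove the waste from exploration?

The closest theory concerns controlled random walks. Georgakopoulos et al. (2022) let a controller choose between two random neighbors. Bukh & Dubroff (2026) show that a weak controller can visit all $n$ vertices of a bounded-degree graph in $n^{1+o(1)}$ steps. These controllers are given the whole graph in advance, and an exploring agent is not. Without the graph, we know of no general bound in these models that improves polynomially on the quadratic cover time of the uncontrolled walk, even for bounded degree.

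We propose Undo-Token Guided Exploration (UTGE), which achieves almost-linear coverage without the graph. Each state holds a randomly initialized bag of action tokens. On arrival, the agent adds a token for the action that would undo its last move. It then draws and removes a token to decide where to go. This barely changes any one action distribution, yet with high probability it confines each excursion to a region that we can describe exactly. UTGE covers the environment by nesting such excursions.

Our contributions, for deterministic environments with recognizable states and observed undo actions, are as follows:

- First, we determine where a token excursion goes. Up to logarithmic factors in the radius, it explores one effective-resistance neighborhood of its starting state and then returns.
- Second, we prove that two uniformly sampled candidates suffice to execute all $M$ state–action pairs in $M^{1+o(1)}$ expected steps, with no bound on the degrees. The exponent is optimal, and the result extends to every reversible sampling policy.
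- Third, we find the exact candidate budget for almost-linear coverage when degrees are bounded and the sampler's known probabilities differ by at most a factor $\kappa$.

## 2 Preliminaries

**Reversible Environments.** Let $\mathcal S$ be a finite set of $n$ states and $\mathcal A$ a set of $M$ state–action pairs, which we call actions. Action $a$ is available at $a^-$ and leads to $a^+$. Responses that induce the same environment action are identified. Each action has an *undo action* $\bar a$ leading from $a^+$ to $a^-$, with $\bar{\bar a}=a$. Loops and parallel actions are allowed, and the environment is connected.

The agent acts in one continuing episode. It observes its current state and that state's actions. After executing $a$, it is told which action is $\bar a$. It knows neither $M$ nor the destinations of untried actions. The *cover time* is the number of steps until every action has been executed, so it is at least $M$.

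**Reversible Policies.** A policy $\pi$ is *reversible* if there are weights $c_a=c_{\bar a}>0$ with

$$\pi(a\mid x)=\frac{c_a}{c(x)},\qquad c(x)=\sum_{a:\,a^-=x}c_a. \tag{1}$$

Put $M_\pi=\sum_a c_a/\min_a c_a$. This is the inverse of the smallest stationary probability of an action. The uniform policy is always reversible and has $M_\pi=M$.

An action distribution $q$ at $x$ is *$\varepsilon$-close* to $\pi$ if

$$\max_a\frac{q(a)}{\pi(a\mid x)}\le(1+\varepsilon)\min_a\frac{q(a)}{\pi(a\mid x)}. \tag{2}$$

All importance ratios then lie in $[1/(1+\varepsilon),\,1+\varepsilon]$.

**Candidate Selection.** At each turn, a *generator* draws $K$ independent actions from a distribution $p$ that may depend on the history. A *selector*, which knows $p$, must execute one of them. The generator has *skew* at most $\kappa$ if $\max_a p(a)\le\kappa\min_a p(a)$ at every turn.

## 3 A Preliminary Study of Coverage by Sampling

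**Sampling Alone.** Normalize $\min_a c_a=1$. Under a reversible policy, a round trip between $x$ and $y$ takes $M_\pi R(x,y)$ steps on average, where $R$ is effective resistance (Chandra et al., 1996). The factor $R$ can be as large as $n-1$. Changing the entropy does not remove it. In a corridor of $n$ states, every policy that depends only on the current state has worst-case cover time $\Omega(n^2)$ (Ikeda et al., 2009).

**Observations and Motivation.** An agent free to pick any action would use depth-first search, which finishes one region and then returns to where it left off. A selector cannot simply retrace its steps. At a state with $d$ actions, two uniform candidates contain the required one with probability at most $2/d$, and each miss may lead into unknown territory.

The missing operation is therefore a local search that returns to its starting state, at a cost comparable to the size of the region searched. Section 4 constructs one without a map.

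## 4 Method

UTGE combines a local search with a recursion over starting states. Fix a reversible reference policy $\pi$ with weights $c$.

### 4.1 Undo-Token Excursions

**Algorithm 1** Excursion$(x,N)$

1. Give each action $a$ an independent $\mathrm{Poisson}(Nc_a)$ number of tokens. Sample these counts when a state is first visited.
2. Execute an action $a\sim\pi(\cdot\mid x)$.
3. **while** the current state is not $x$ **do**
   - Add one token to $\bar a$, where $a$ is the action just executed.
   - Remove a uniformly random token of the current state and execute its action.

For large $N$, all counts stay near $Nc_a$ with high probability, so each step is close to $\pi$.

The range of an excursion is described by a *core*. The set $\mathrm{Core}_R(x)$ is the largest set $U\ni x$ in which every state has resistance at most $R$ to $x$, with resistance measured inside $U$. For $R$ somewhat below $N$, repeated excursions quickly cover this core (Lemma 2). For $R$ somewhat above $N$, they almost never leave it (Lemma 3). Their expected length within it is controlled by its volume (Lemma 1).

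### 4.2 Nested Exploration

Fix geometrically increasing radii $\rho_j$ and write $C_j(x)=\mathrm{Core}_{\rho_j}(x)$. The procedure Probe$(x,j)$ runs a batch of independent excursions from $x$, with parameters given in Appendix B. With high probability it executes every action at $C_j(x)$ and stays inside $C_{j+1}(x)$. The agent never computes these sets.

**Algorithm 2** Explore$(x)$

1. Draw a level $J\in\{0,\dots,m\}$ with $\Pr(J=j)\propto\Lambda^{-j}$.
2. Run Probe$(x,J+1)$ and mark every state it visits.
3. Run Probe$(x,J+2)$. Whenever it arrives at an unmarked state $z$, suspend it, call Explore$(z)$, and resume.

Each excursion has its own tokens, and each call ends where it began. A recursive call therefore leaves its caller undisturbed. The random level keeps the expected cost of a call within a subpolynomial factor of the expected volume of $C_J(x)$. The marks make these cores disjoint within each level.

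### 4.3 Implementation by Candidate Selection

Suppose the next step of UTGE should have distribution $q$. If the ratios $q(a)/p(a)$ differ by at most a factor $K$, a selector can realize $q$ exactly from $K$ candidates (Lemma 5). The agent then removes a token of the executed action. In particular, two candidates suffice when the generator is $\pi$ and $\varepsilon\le1$.

## 5 Guarantees

We answer two questions: (1) How quickly does UTGE cover an unknown environment? (2) How many candidates are needed when the generator is not reversible? Both results assume the model of Section 2. Formal statements and proofs are in Appendix D.

**Theorem 1 (Coverage without a Map; Informal)** *Fix $\varepsilon\in(0,1]$. For every reversible environment and reversible generator $\pi$, UTGE uses two candidates per turn, is always $\varepsilon$-close to $\pi$, and has expected cover time*

$$M_\pi\exp\Big(O\big(\sqrt{\log M_\pi\log\log M_\pi}\big)\Big).$$

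Thus selection replaces the resistance factor of Section 3 by a subpolynomial one. If rewards are deterministic functions of the state–action pair, the agent then knows the whole MDP and can compute an optimal standalone policy.

**Theorem 2 (Candidate Budget; Informal)** *Fix $K\ge2$ and $\kappa\ge1$. Coverage in $M^{1+o(1)}$ expected steps is possible, for every fixed degree bound and all generators of skew at most $\kappa$, if and only if $K\ge\kappa$. When $K>\kappa$, no degree bound is needed.*

The budget is set by how unevenly the generator samples, and need not grow with the number of actions.

## 6 Conclusions

In unknown reversible environments, choosing between two uniformly sampled actions reduces the worst-case cover time from at least quadratic to almost linear. A small perturbation of the sampler suffices, provided the agent keeps token counts at the states it visits. It remains open whether a learned critic can reproduce this behavior, and whether the overhead can be made polylogarithmic.

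## A Related Work

**Controlled random walks.** Azar et al. (1996) introduced walks in which a controller picks each step with probability $\varepsilon$. Haslegrave et al. (2022) studied their cover times. Georgakopoulos et al. (2022) obtained linear cover times with two choices on subcubic graphs, grids and bounded-degree trees. Olesker-Taylor et al. (2024) did so on bounded-degree regular expanders. Bukh & Dubroff (2026) reached $n^{1+o(1)}$ on all bounded-degree graphs through decompositions into pieces of small diameter, which Tung & Ueltzen (2026) study further.

These works give the controller the graph. Our controller obtains exponent one without it, for all degrees, with size measured by the number of actions. It is admissible in their models, since a distribution $\varepsilon$-close to uniform gives each of $d$ actions probability at least $(1-\varepsilon)/d$. We do not claim the best lower-order factor for known graphs.

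**Exploration without a map.** The uniform walk visits all states in $O(nM)$ expected steps (Aleliunas et al., 1979). Avin & Krishnamachari (2008) study choosing the less visited of the sampled neighbors. Moerland et al. (2018) and Anonymous (2027) guide exploration by return dispersion. The exploration evidence in these three works is mainly empirical.

**Origins of the techniques.** Algorithm 1 is a Poisson relative of the worm algorithm (Prokof'ev & Svistunov, 2001) and of the directed-edge self-repelling walk (Tóth & Vető, 2008). Starting a self-interacting walk in a stationary environment is an established device (Horváth et al., 2012). The exponential tilt in Lemma 3 follows McBryan & Spencer (1977). Inequality (5) is a form of the Poisson chaos expansion (Last & Penrose, 2011). The random levels adapt region growing (Awerbuch & Peleg, 1990; Linial & Saks, 1993). Lemma 5 is rejection sampling, and extends a two-candidate lemma of Georgakopoulos et al. (2022). Our contribution is the two-sided description of excursions by cores and its use for exploration.

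## B Algorithm

**Parameters.** An *attempt* receives a size guess $B\ge1$ and a scaling of the weights $c$. Let $\lambda_0$ be a sufficiently large universal constant, and set

$$\lambda=\lambda_0+\ln(B/\varepsilon),\qquad \Lambda=e^{\sqrt{\lambda\ln\lambda}},\qquad m=\big\lceil\sqrt{\lambda/\ln\lambda}\,\big\rceil,$$

$$\rho_j=\varepsilon^{-2}\lambda^{3j},\qquad N_j=48\lambda\rho_j,\qquad L_j=\lambda^2\rho_j,\qquad T(B)=\varepsilon^{-2}B\Lambda^7.$$

These choices give

$$\Lambda^m\ge e^\lambda\ge B,\qquad L_{m+2}\le\varepsilon^{-2}\lambda^{11}\Lambda^3\le e^{3\lambda},\qquad 2\le\frac{T(2B)}{T(B)}\le3. \tag{3}$$

Probe$(x,j)$ consists of $\lceil L_jc(x)\rceil$ independent runs of Excursion$(x,N_j)$.

**Computing the weights.** The agent sees $\pi(\cdot\mid x)$ at each visited state, and $c_{\bar a}=c_a$. It therefore knows the weights at all visited states up to one common factor. Fix an action $a_0$ at the initial state.

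**Algorithm 3** UTGE

**for** $B=1,2,4,\dots$ and, for each $B$, **for** $s=1,2,4,\dots,B$ **do**

1. Scale the weights so that $c_{a_0}=s$, and erase all marks.
2. Call Explore at the current state.
3. Abandon this attempt before any step that would exceed $T(B)$ steps, or whose distribution would violate (2).

Stop once every action at every visited state has been executed. By connectivity, all actions have then been executed.

## C Details on Undo-Token Excursions

### C.1 The Lifted Network

Let $P$ be the law of independent counts $b_a\sim\mathrm{Poisson}(Nc_a)$, and let $\delta_a$ denote one token on $a$. Write $a_1,a_2,\dots$ for the actions of an excursion, and $b^t$ for the counts while $a_t$ is being executed. Then

$$b^1\sim P,\qquad b^{t+1}=b^t+\delta_{\bar a_t}-\delta_{a_{t+1}}. \tag{4}$$

Form a network whose nodes are pairs consisting of a state and a count vector. For each $(a,b)$, include a directed link of conductance $c_aP(b)$ from $(a^-,b+\delta_a)$ to $(a^+,b+\delta_{\bar a})$. Its reverse is the link $(\bar a,b)$, which has the same conductance.

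At node $(v,b)$, the link using action $a$ has conductance $c_aP(b-\delta_a)=P(b)b_a/N$. The random walk on this network thus picks actions in proportion to their tokens, as Algorithm 1 does. The total number of tokens is conserved, so every component is finite and every excursion ends almost surely.

We use three standard facts about an excursion from a node $o$ of total conductance $w$ in a finite connected network (Lyons & Peres, 2016, Chapter 2):

- It crosses a directed link of conductance $c$ on average $c/w$ times.
- Its law is invariant under time reversal.
- It reaches a set $Y\not\ni o$ with probability $\mathcal E/w$. Here $\mathcal E$ is the Dirichlet energy of the voltage that equals $0$ at $o$ and $1$ on $Y$.

**Lemma 1 (Excursion Identities)** *Excursion$(x,N)$ has the following properties.*

*(a) For each action $a$ and set $\mathcal B$ of count vectors, $\mathbb E\,\#\{t:a_t=a,\ b^t\in\mathcal B\}\le c_aP(\mathcal B)/c(x)$.*

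*(b) It executes $a$ and $\bar a$ with equal probability.*

*(c) For each $y\ne x$ there are $[0,1]$-valued functions $(F_v)_{v\in\mathcal S}$ of the counts, with $F_x\equiv0$ and $F_y\equiv1$, such that it visits $y$ with probability $\mathcal E/c(x)$, where*

$$\mathcal E=\tfrac12\sum_a c_a\,\mathbb E_P[g_a^2],\qquad g_a(b)=F_{a^+}(b+\delta_{\bar a})-F_{a^-}(b+\delta_a).$$

*Proof.* Within each component, merge all nodes whose state is $x$. The first link of the excursion is $(a,b)$ with probability $c_aP(b)/c(x)$. So the excursion picks a merged node of conductance $w$ with probability $w/c(x)$ and performs an ordinary excursion from it.

Apply the three facts and sum over components. In (c), take $F$ to be the voltage on components containing both $x$ and $y$. Take $F=1$ on components without $x$, and $F=0$ on the rest. □

### C.2 Scope and Limitations

The guarantees require exact state recognition, observed undo actions, known generator probabilities and one continuing episode. They do not cover irreversible actions, such as completing a purchase, or short episode limits. They bound the time to full coverage and say nothing about the discovery rate at an earlier time. The constants are large, and we report no experiments. UTGE uses no critic, and we make no claim about DCGPO's mean–dispersion score.

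## D Almost-Linear Coverage without a Map

### D.1 Notation and Assumptions

**Assumption 1 (Reversible Environment)** *The environment is finite, connected and deterministic, and every action has an undo action. The agent observes the current state, its actions, and the undo action of its last move.*

**Assumption 2 (Reversible Reference Policy)** *The policy $\pi$ satisfies (1), and the agent knows $\pi(\cdot\mid x)$ at every visited state.*

Write $\mathrm{vol}(U)=\sum_{v\in U}c(v)$. An attempt is *valid* if $\min_a c_a\ge1$ and $\mathrm{vol}(\mathcal S)\le B$. In that case $n\le M\le B\le e^\lambda$.

A unit flow from $x$ to $v$ in $U$ is a function $\theta_a=-\theta_{\bar a}$, supported on actions with both ends in $U$, such that

$$f(v)-f(x)=\tfrac12\sum_a\theta_a\big(f(a^+)-f(a^-)\big)\quad\text{for every }f:\mathcal S\to\mathbb R.$$

The resistance $R_U(x,v)$ is the minimum of $\frac12\sum_a\theta_a^2/c_a$ over such flows, and is infinite if none exists. It satisfies the triangle inequality and does not increase when $U$ grows.

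Call $U\ni x$ *$R$-tight* if $R_U(x,v)\le R$ for all $v\in U$. A union of $R$-tight sets is $R$-tight. Hence there is a largest one, $\mathrm{Core}_R(x)$, and it grows with $R$.

### D.2 The Range of an Excursion

**Lemma 2 (Excursions Reach the Core)** *Let $U\ni x$ be $R$-tight. Let $D$ be an integer with $4^D\ge4|U|$, and suppose $N\ge8RD$. Then Excursion$(x,N)$ visits each $y\in U\setminus\{x\}$ with probability at least $1/(16R\,c(x))$.*

*Proof.* Expectations are under $P$. Define $\partial_af(b)=f(b+\delta_a)-f(b)$. We first show that every bounded $f$ satisfies

$$\sum_{a_1,\dots,a_d}c_{a_1}\cdots c_{a_d}\big(\mathbb E\,\partial_{a_1}\cdots\partial_{a_d}f\big)^2\le\frac{d!}{N^d}\,\mathbb E f^2. \tag{5}$$

For $X\sim\mathrm{Poisson}(z)$, we have $\mathbb Ef(X+1)=\mathbb E[f(X)X]/z$. Hence $\mathbb E\,\partial^kf=\mathbb E[fp_k]$ for a polynomial $p_k$ of degree $k$ with leading coefficient $z^{-k}$. Taking $f=p_l$ with $l\le k$ shows that these polynomials are orthogonal and that $\mathbb Ep_k^2=k!/z^k$.

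For a multi-index $\alpha$ of order $d$, the corresponding product $p_\alpha$ has squared norm $\alpha!/(N^d\prod_a c_a^{\alpha_a})$. This multi-index occurs $d!/\alpha!$ times in (5). The left side of (5) therefore equals

$$\frac{d!}{N^{d}}\sum_{|\alpha|=d}\frac{(\mathbb E[fp_\alpha])^2}{\mathbb Ep_\alpha^2},$$

and Bessel's inequality proves (5).

Now take $F$, $g$ and $\mathcal E$ from Lemma 1(c). By the definition of $g_a$,

$$F_{a^+}-F_{a^-}=g_a+\partial_aF_{a^-}-\partial_{\bar a}F_{a^+}.$$

For each $v\in U$, choose a unit flow $\theta^v$ from $x$ to $v$ in $U$ with $\sum_a(\theta^v_a)^2/c_a\le2R$. Sum the last identity against $\theta^v/2$. Since $F_x=0$ and $\theta^v$ is antisymmetric,

$$F_v=\tfrac12\sum_a\theta^v_a\,g_a+\sum_a\theta^v_a\,\partial_aF_{a^-}. \tag{6}$$

From here on, sums range over actions with both ends in $U$. Put

$$t(a_1,\dots,a_d)=\theta^y_{a_1}\theta^{a_1^-}_{a_2}\cdots\theta^{a_{d-1}^-}_{a_d}.$$

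Summing over the last index first gives

$$\sum_{a_1,\dots,a_d}\frac{t(a_1,\dots,a_d)^2}{c_{a_1}\cdots c_{a_d}}\le(2R)^d. \tag{7}$$

Start from $F_y\equiv1$, apply (6) a total of $D$ times, and take expectations:

$$1=\frac12\sum_{d=0}^{D-1}\ \sum_{a_1,\dots,a_{d+1}}t(a_1,\dots,a_{d+1})\,\mathbb E\,\partial_{a_1}\cdots\partial_{a_d}g_{a_{d+1}}+\sum_{a_1,\dots,a_D}t(a_1,\dots,a_D)\,\mathbb E\,\partial_{a_1}\cdots\partial_{a_D}F_{a_D^-}.$$

For $d\le D$, the assumption on $N$ gives $(2R)^dd!/N^d\le4^{-d}$. By Cauchy–Schwarz, (5) and (7), the term of index $d$, including its factor $\frac12$, is at most

$$\frac12(2R)^{(d+1)/2}\Big(\frac{d!}{N^d}\,2\mathcal E\Big)^{1/2}\le2^{-d}\sqrt{R\mathcal E}.$$

For the final sum, bound the squared expectation involving $F_{a_D^-}$ by the sum of the corresponding squares over all $F_v$ with $v\in U$. Since $\mathbb EF_v^2\le1$, the same three inequalities bound the final sum by

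$$\Big((2R)^D\,\frac{D!}{N^D}\,|U|\Big)^{1/2}\le2^{-D}\sqrt{|U|}\le\frac12.$$

Thus $1\le2\sqrt{R\mathcal E}+\frac12$, so $\mathcal E\ge1/(16R)$. □

**Lemma 3 (Excursions Stay in the Core)** *Suppose $\min_a c_a\ge1$, $R\ge2$ and $N\ge1$. Then Excursion$(x,N)$ leaves $\mathrm{Core}_R(x)$ with probability at most*

$$\frac{2n\,\mathrm{vol}(\mathcal S)}{c(x)}\,e^{-R/(32N)}.$$

*Proof.* Start with $U=\mathcal S$. While some $y\in U$ has $R_U(x,y)>R$, delete one such $y$ by a fixed rule. Let $U_y$ be the set just before $y$ is deleted, and put $R_y=R_{U_y}(x,y)>R$. By monotonicity, no state of the core is ever deleted. The final set is $R$-tight, so it equals the core.

For each deleted $y$ with $R_y<\infty$, let $h$ be the voltage of the unit current between $x$ and $y$ in their component of $U_y$. Normalize it so that $h(x)=0$ and $h(y)=R_y$. Put $\eta_a=h(a^+)-h(a^-)$ for actions with both ends in that component, and $\eta_a=0$ otherwise. A unit current carries at most one unit through any action, and its energy is $R_y$. Hence

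$$|\eta_a|\le1,\qquad\sum_a c_a\eta_a^2=2R_y.$$

Define $\Psi_y(b)=\sum_a\eta_ab_a$. Pairing $a$ with $\bar a$ gives, for $|s|\le1$,

$$\ln\mathbb E_Pe^{s\Psi_y}=N\sum_a c_a\big(\cosh(s\eta_a)-1\big)\le2Ns^2R_y.$$

Take $s=\pm1/(8N)$. Markov's inequality shows that the set $\mathcal B_y=\{|\Psi_y|\ge R_y/2\}$ satisfies $P(\mathcal B_y)\le2e^{-R/(32N)}$.

Suppose the excursion leaves the core. Among the deleted states that it visits, let $y$ be the one deleted first. Then the excursion stays in $U_y$, and in particular $R_y<\infty$. By (4), the quantity

$$\Psi_y(b^t)+h(a_t^-)+h(a_t^+)$$

does not depend on $t$. The two voltage terms sum to at most $1$ at $t=1$. They sum to at least $2R_y-1$ at a step $\tau$ that enters $y$. So

$$\Psi_y(b^1)-\Psi_y(b^\tau)\ge2R_y-2\ge R_y,$$

and $b^1$ or $b^\tau$ lies in $\mathcal B_y$. Apply Lemma 1(a) to $\bigcup_y\mathcal B_y$ and sum over all actions. □

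### D.3 From Excursions to Probes

**Lemma 4 (Probe Guarantee)** *In a valid attempt, let $1\le j\le m+2$. With probability at least $1-e^{-3\lambda}$, Probe$(x,j)$ has all of the following properties:*

*(i) every step is $\varepsilon$-close to $\pi$;*

*(ii) it executes every action available at a state of $C_j(x)$;*

*(iii) it stays in $C_{j+1}(x)$.*

*Moreover, for every set $U$, its expected number of steps from states in $U$ is at most $2L_j\,\mathrm{vol}(U)$.*

*Proof.* The probe has between $L_jc(x)$ and $2L_jc(x)$ excursions. The last claim follows from Lemma 1(a).

(i) The first step of an excursion has distribution $\pi$. Suppose $|b^t_a-N_jc_a|\le\varepsilon N_jc_a/4$ for all $a$. Since $\varepsilon N_j\ge4$, after the undo token is added each count divided by $N_jc_a$ lies in $[1-\varepsilon/4,\,1+\varepsilon/2]$. The ratio of these endpoints is at most $1+\varepsilon$, so step $t+1$ satisfies (2).

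Under $P$, the supposition fails with probability at most $2Me^{-\varepsilon^2N_j/48}\le2Be^{-\lambda^4}$, by the Poisson Chernoff bound. By Lemma 1(a), property (i) fails with probability at most $4L_jB^2e^{-\lambda^4}$.

(ii) Fix $a$ with $a^-\in C_j(x)$. Modify the environment by redirecting $a$ and $\bar a$ to a new state $y$, giving each a new undo action of the same weight. This preserves $c(x)$. Excursions in the two environments can be coupled until $a$ or $\bar a$ is executed, which is exactly when the modified excursion reaches $y$.

Inside $C_j(x)\cup\{y\}$, the modification either subdivides one edge or attaches $y$ to a single state. This set is therefore $(2\rho_j+1)$-tight, and hence $3\rho_j$-tight. Apply Lemma 2 with $R=3\rho_j$ and $D=\lceil\lambda\rceil$. Its hypotheses hold because $4^D\ge4(n+1)$ and $8RD\le N_j$.

So each excursion executes $a$ or $\bar a$ with probability at least $1/(48\rho_jc(x))$. By Lemma 1(b), it executes $a$ with at least half that probability. By independence and a union bound, (ii) fails with probability at most $Be^{-\lambda^2/96}$.

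(iii) We have $\rho_{j+1}/(32N_j)=\lambda^2/1536$. By Lemma 3, (iii) fails with probability at most $4L_jB^2e^{-\lambda^2/1536}$.

By (3), the three failure probabilities sum to at most $e^{-3\lambda}$ when $\lambda_0$ is large. □

### D.4 The Coverage Bound

**Theorem 3 (Coverage without a Map)** *There is a universal constant $C$ with the following property. Under Assumptions 1–2, for every $\varepsilon\in(0,1]$ and every initial state, each step of UTGE is $\varepsilon$-close to $\pi$. Its expected cover time is at most*

$$\varepsilon^{-2}M_\pi\exp\big(8\sqrt{\ell\ln\ell}\big),\qquad \ell=\ln(CM_\pi/\varepsilon).$$

*Proof.* Line 3 of Algorithm 3 enforces closeness. We first show that a valid attempt executes every action with probability at least $9/10$. For this analysis, let the attempt run without being abandoned.

Call $x$ a *root* if Explore$(x)$ is called. Such a call marks $x$ before any further call starts, so each state is a root at most once. For every state $x$, sample in advance an independent *script*, consisting of its level $J_x$ and its two probes. Each call returns to its starting state and leaves its caller's tokens unchanged. The scripts therefore generate the attempt with the correct law. Whether $x$ becomes a root depends only on the scripts of the other states.

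Let $\mathcal G$ be the event that all $2n$ scripted probes satisfy (i)–(iii) of Lemma 4. Then $\Pr(\mathcal G^c)\le2e^{-2\lambda}$.

*Coverage.* Work on $\mathcal G$. A state marked by root $x$ lies in $C_{J_x+2}(x)$, by (iii) for the first probe. The second probe executes all of that state's actions, by (ii). Every state reached by the second probe is already marked or becomes marked. The final marked set is thus nonempty and closed under actions. It equals $\mathcal S$, and every action is executed.

*Disjointness.* Still on $\mathcal G$, let $x$ and a later root $z$ have the same level $j$. Suppose $C_j(x)$ and $C_j(z)$ intersect. By the triangle inequality, every state in their union has resistance at most $3\rho_j\le\rho_{j+1}$ to $x$ inside that union. Hence $z\in C_{j+1}(x)$. But then the first probe of $x$ marked $z$, so $z$ is not a root.

The cores belonging to each level are therefore disjoint on $\mathcal G$, and

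$$\mathbb E\sum_{x\text{ root}}\mathrm{vol}\big(C_{J_x}(x)\big)\le(m+1)B+nB\Pr(\mathcal G^c)\le(m+2)B. \tag{8}$$

*Cost.* Fix $x$ and put $V_j=\mathrm{vol}(C_j(x))$. Since $1\le V_j\le B\le\Lambda^m$ and $\Lambda\ge2$,

$$\sum_{j=0}^m\Lambda^{-j}V_{j+3}\le\Lambda^3\Big(\sum_{j=0}^m\Lambda^{-j}V_j+\sum_{j>m}\Lambda^{-j}B\Big)\le2\Lambda^3\sum_{j=0}^m\Lambda^{-j}V_j.$$

That is, $\mathbb EV_{J_x+3}\le2\Lambda^3\,\mathbb EV_{J_x}$.

Let $Z_x$ count the steps in the script of $x$ that start in $C_{J_x+3}(x)$. Lemma 4 gives

$$\mathbb EZ_x\le4L_{m+2}\,\mathbb EV_{J_x+3}\le8L_{m+2}\Lambda^3\,\mathbb EV_{J_x}.$$

Multiply by the probability that $x$ is a root, an event independent of its script, and sum over $x$. By (8) and (3), for large $\lambda_0$,

$$\mathbb E\sum_{x\text{ root}}Z_x\le8(m+2)\lambda^{11}\varepsilon^{-2}\Lambda^6B\le\frac{T(B)}{20}.$$

On $\mathcal G$, this sum is the whole length of the attempt. By Markov's inequality, with probability at least $1-\frac1{20}-2e^{-2\lambda}\ge\frac9{10}$, the event $\mathcal G$ holds and the length is at most $T(B)$. The attempt is then never abandoned, and it executes every action.

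*Unknown size.* Let $2^{i_0}$ be the first power of two that is at least $2M_\pi$. For every $i\ge i_0$, the stage $B=2^i$ contains a scale $s$ at which $\min_a c_a\in[1,2)$. That attempt is valid.

Stage $i$ takes at most $S_i=(i+1)T(2^i)$ steps, and $2\le S_{i+1}/S_i\le6$ by (3). Each stage from $i_0$ onward succeeds with conditional probability at least $9/10$. The expected cover time is therefore at most

$$\sum_{i<i_0}S_i+\sum_{r\ge0}10^{-r}S_{i_0+r}\le3.5\,S_{i_0}\le14(i_0+1)\,\varepsilon^{-2}M_\pi\Lambda^7\le\varepsilon^{-2}M_\pi\Lambda^8.$$

Here $\Lambda$ is evaluated at $B=2^{i_0}<4M_\pi$. Take $C=4e^{\lambda_0}$. □

### D.5 The Candidate Budget

**Lemma 5 (Exact Selection)** *Let $K\ge2$, and let $p$ and $q$ be positive action distributions. If $r=q/p$ satisfies $\max r\le K\min r$, then a selector given $K$ independent samples from $p$ can execute an action with distribution exactly $q$.*

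*Proof.* Let $\alpha=\min r$. If $\alpha=1$, execute the first candidate. Otherwise, scan the first $K-1$ candidates, accepting $a$ with probability $(r(a)-\alpha)/((K-1)\alpha)$.

Each candidate is accepted with probability $u=(1-\alpha)/((K-1)\alpha)$. An accepted candidate has distribution $q'=(q-\alpha p)/(1-\alpha)$. Some candidate is accepted with probability

$$\sigma=1-(1-u)^{K-1}\ge1-\frac1{1+(K-1)u}=1-\alpha.$$

In that case, execute the first accepted candidate with probability $(1-\alpha)/\sigma$. In all other cases, execute candidate $K$. The resulting distribution is $(1-\alpha)q'+\alpha p=q$. □

Taking $p=\pi$ and $K=2$, Lemma 5 and Theorem 3 prove Theorem 1.

**Theorem 4 (Candidate Budget)** *Fix $K\ge2$ and $\kappa\ge1$. Under Assumption 1, consider history-dependent generators of skew at most $\kappa$, whose probabilities are known to the selector.*

*(a) If $K>\kappa$, a selector without a map has expected cover time $M^{1+o(1)}$, uniformly over environments and generators.*

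*(b) If $K=\kappa$, the same holds for environments with at most $\Delta$ actions per state, for each fixed and known $\Delta$.*

*(c) If $K<\kappa$, there are $\zeta>0$, arbitrarily large trees of bounded degree, and generators on them for which every selector has expected cover time $\Omega(M^{1+\zeta})$. This holds even if the selector knows the tree.*

*Proof.* (a) Run UTGE with the uniform reference policy and $\varepsilon=\min\{1,K/\kappa-1\}$. Its step distribution $q$ has skew at most $1+\varepsilon$. The ratios $q/p$ thus differ by at most a factor $(1+\varepsilon)\kappa\le K$. Apply Lemma 5 and Theorem 3.

(b) Use the uniform reference policy and $\varepsilon=1/(4\Delta^2)$. Apply the max-flow min-cut theorem to the bipartite graph joining each candidate tuple to the actions it contains. It shows that $q$ is realizable if and only if every set $A$ of actions at the current state satisfies

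$$(1-p(A))^K\le1-q(A).$$

This is trivial if $A$ is empty or contains every action. Otherwise, let $A$ contain a fraction $s\in[1/\Delta,1)$ of the actions, and put $t=s/(1-s)$. The skew bound gives $1-p(A)\le1/(1+t/K)$. Also,

$$(1+t/K)^K\ge1+t+\frac{t^2}4\ge\frac{1+s^2/4}{1-s}\ge\frac{1+\varepsilon}{1-s}.$$

Hence $(1-p(A))^K\le(1-s)/(1+\varepsilon)\le1-q(A)$, and Theorem 3 applies.

(c) Choose an integer $d\ge2$ with $d(\kappa-K)>K-1$. Start at the root of the complete $d$-ary tree of height $H$. At each internal state, the generator gives weight $\kappa$ to each child and weight $1$ to the parent, if there is one.

At a non-root internal state, any selector moves upward with probability at most $u=K/(\kappa d+1)$. The choice of $d$ gives $r=(1-u)/u>d$. Consider the potential $r^{h}$, where $h$ is the current height above the leaves. Since $ur+(1-u)/r=1$, its expected increment at these states is nonpositive. At a leaf, its increment is $r-1$.

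By optional stopping, travelling from a leaf to the root takes at least $(r^H-1)/(r-1)\ge r^{H-1}$ expected steps. Coverage requires such a trip, because it must visit leaves below two different children of the root. Finally $M\le4d^H$, so the claim holds with $1+\zeta=\ln r/\ln d$. □
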